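# GXDO: An Extensive-Form Double Oracle Algorithm That Is Linear in the Equilibrium Support

Claude

*Autonomous unpublished manuscript*

## Abstract

Extensive-Form Double Oracle (XDO) solves a two-player zero-sum game by growing a restricted game, and its iteration bound is linear in the total number of information states (infostates). It is intended for games with sparse equilibria, but it can need exponentially many iterations in the size of the equilibrium. We propose Greedy XDO (GXDO), which replaces the best response with one step of policy improvement and restricts one player at a time. In every finite zero-sum game with perfect recall, GXDO finds an *exact* Nash equilibrium within $K+1$ iterations, where $K$ counts actions only at the infostates in the support of a sparsest optimal policy. This bound is never worse than that of XDO and can be exponentially better. It is optimal up to a constant factor among algorithms with the same access to payoffs. We also show that, for fixed accuracy, branching factor and depth, the iteration count does not depend on the number of infostates. With the restricted game of XDO left unchanged, the support bound holds up to a factor of two when the equilibrium is unique, and we prove that it cannot hold in general.

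## 1 Introduction

Extensive-Form Double Oracle (XDO), due to McAleer et al. [16], computes approximate Nash equilibria (NE) by alternately solving a restricted game and adding best responses to it. Its main guarantee is termination within $|\mathcal I_1|+|\mathcal I_2|$ iterations, where $\mathcal I_i$ is the set of all infostates of player $i$, terminal ones included. The proof counts the additions needed to rebuild the entire game. The reason to use a double oracle method, however, is that an equilibrium may occupy a small part of the game. The guarantee does not reflect this, and neither does the worst-case behavior of XDO (Section 3.1.1).

In this work, we give an algorithm whose iteration count is governed by the equilibrium. Greedy XDO (GXDO) adds one pure strategy per player per iteration, as XDO does. At each infostate, this strategy takes the best action on the assumption that the player's later moves use only actions that are already allowed. The opponent policy against which it is computed comes from a game in which only the responding player is restricted.

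Fix any optimal policy. We show that, until the player can guarantee the value of the game, every iteration adds an action at an infostate in the support of that policy. Additions elsewhere therefore need not be counted. The algorithm does not need to know the policy or the size of its support.

Our contributions are the following.

- We prove that GXDO finds an exact NE in a number of iterations linear in the number of actions at the infostates of a sparsest equilibrium (Proposition 2). We prove a matching lower bound and an exponential separation from XDO (Propositions 4 and 5).
- We prove $O(1/t)$ exploitability bounds, with constants that do not grow with the number of chance outcomes, for GXDO and for XDO itself (Propositions 2, 6 and 8). With entropy regularization, the size parameter in the bound for XDO is replaced by its square root, up to factors for depth, branching and logarithms (Proposition 3).
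- We show that changing only the oracle of XDO gives a support bound when the equilibrium is unique, and that no algorithm confined to the restricted game of XDO has such a bound in all games (Propositions 6 and 7).

## 2 Background

### 2.1 Extensive-Form Games

We consider finite two-player zero-sum game trees with chance moves and perfect recall. Simultaneous moves are represented as successive moves in which the second player does not see the first move. Payoffs at leaves $z$ are scaled so that $u_1(z)=-u_2(z)\in[-\frac12,\frac12]$. We remove forced moves and chance branches of probability zero.

Let $\mathcal S_i$ be the set of **infostates** at which player $i$ acts. Let $\mathcal A(s)$ be the actions at $s$, and put $n(s)=|\mathcal A(s)|-1$. We write $A$ for the largest number of actions at an infostate and $H$ for the largest number of moves that one player makes in a play. Different pairs $(s,a)$ lead to different, possibly terminal, infostates, so $\sum_{s\in\mathcal S_i}n(s)<|\mathcal I_i|$.

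A **policy** $\pi$ assigns a distribution $\pi(\cdot\mid s)$ to each of a player's infostates. A **pure strategy** is a deterministic policy. For a history $h$, let $p(h)$ be the product of the chance probabilities on the path to $h$, and let $x^\pi(h)$ be the product of the probabilities contributed by $\pi$. By perfect recall, $x^\pi(h)$ has a common value $x^\pi(s)$ on each of that player's infostates. The **support** of $\pi$ is $\{s:x^\pi(s)>0\}$.

The vector with entries $x^\pi(s)\pi(a\mid s)$ is the **realization plan** of $\pi$. Realization plans form the convex hull of the plans of pure strategies. The expected payoff $v_i(\pi,\sigma)$ of player $i$, playing $\pi$ against $\sigma$, is affine in each plan [22]. All averages of policies are averages of their plans.

For $s\in\mathcal S_i$ and an opponent policy $\sigma$, the **counterfactual reach** and its maximum are
$$w^\sigma(s)=\sum_{h\in s}p(h)x^\sigma(h),\qquad \bar w(s)=\max_\sigma w^\sigma(s)\in(0,1].$$
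Play visits $s$ with probability $x^\pi(s)w^\sigma(s)$. Hence
$$\sum_{s\in\mathcal S_i}x^\pi(s)w^\sigma(s)\le H.\tag{1}$$

The **value** for player $i$ is $v_i^*=\max_\pi\min_\sigma v_i(\pi,\sigma)$, and a maximizer is an **optimal policy**. An **NE** is a pair of optimal policies. The **exploitability** of a profile is $e(\pi_1,\pi_2)=\sum_i\max_{\pi'}v_i(\pi',\pi_{-i})$, and it vanishes exactly at an NE. In an **$\epsilon$-NE**, neither player can gain more than $\epsilon$ by deviating. A **best response (BR)** to $\sigma$ is a pure strategy maximizing $v_i(\cdot,\sigma)$. The usual backward-induction BR is also optimal from every infostate onward.

We use three measures of size:
$$K_i(\pi)=\sum_{s\in\mathcal S_i:\,x^\pi(s)>0}n(s),\qquad W_i=\sum_{s\in\mathcal S_i}\bar w(s)n(s),\qquad \Lambda_i(\pi)=\sum_{s\in\mathcal S_i}x^\pi(s)\bar w(s)n(s).$$
Let $K_i$ and $\Lambda_i$ be the minima of $K_i(\pi)$ and $\Lambda_i(\pi)$ over optimal policies. Let $K$, $W$ and $\Lambda$ be the maxima over the two players. Then $\Lambda\le\min\{K,W\}$, and both $K$ and $W$ are less than $\max_i|\mathcal I_i|$. Lemma 3 in the appendix shows that $W<A^{2H}$ and $\Lambda_i(\pi)\le HA^{H+1}$, however many infostates there are.

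We will use the following classical result once.

**Theorem 1 (Strict complementarity [2, 8]).** *In a finite zero-sum matrix game, a pure strategy that is a best response to every optimal strategy of the opponent has positive probability in some optimal mixed strategy.*

## 3 Related Work

Double Oracle [17] and its reinforcement learning form PSRO [13] mix whole strategies, and they can take exponentially many iterations in the size of a game tree [25]. The sequence-form algorithm of Bošanský et al. [3] and XDO avoid this by growing the tree. Tang et al. [20, 21] reduce the cost of the inner solver. They bound the number of restricted games by the size of the last one. Online Double Oracle [5] and Virtual Double Oracle [23] have rates that depend on the final population size. These quantities are properties of the run, whereas $K$ is a property of the game.

Li and Huang [14] show that interior meta-solvers remove the exponential slowdown on one family from [25], but that no meta-solver helps on bigger-number games. Dziwoki and Horčík [6] obtain a logarithmic expected iteration count on bigger-number games by perturbing the oracle. Schmid et al. [18] bound the support size of equilibria in a class of extensive-form games. We are not aware of an earlier double oracle algorithm whose iteration count is bounded by the equilibrium support in all extensive-form games.

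Several of our ingredients are known. The greedy step is policy improvement [9], and local decision updates have been used in fictitious play [19]. The identity in Lemma 1 is a form of the performance difference lemma [10] and of the decomposition behind CFR [27]. Charging iterations to a fixed optimal solution follows Clarkson's observation for linear programs that the violated constraints include a member of an optimal basis [4]. Proposition 3 draws on entropy-regularized column generation [24], on policies balanced by subtree size [1, 7], and on the dyadic proof of the Rademacher–Menshov inequality [11].

### 3.1 Extensive-Form Double Oracle (XDO)

XDO [16] maintains a nonempty population $\Pi_i^t$ of pure strategies for each player. The **allowed actions** in iteration $t=1,2,\dots$ are
$$R_i^t(s)=\{a\in\mathcal A(s):\text{some strategy in }\Pi_i^t\text{ takes }a\text{ at }s\}.\tag{2}$$
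A policy is **allowed** if it uses only these actions. In the **two-sided restricted game**, both players must use allowed policies. XDO computes an approximate NE of this game and extends it arbitrarily to infostates that do not occur there. It stops if neither player gains more than $\epsilon$ from a full-game BR. Otherwise it adds the two BRs to the populations.

#### 3.1.1 XDO Hard Instance

The following game adapts the bigger-number game of Zhang and Sandholm [25]. Each player writes an $H$-bit number, one bit per move and most significant bit first, without observing the opponent. If the numbers are $a$ and $b$, player 1 receives
$$u(a,b)=\tfrac12\operatorname{sgn}(a-b)-\frac{a-b}{2^{H+2}}.\tag{3}$$
The larger number wins more than $\frac14$, and a narrow win pays most. The only optimal play is to write $2^H-1$, so $K=H$.

Suppose that both populations start with the strategy that writes 0 at every infostate. A BR outbids the opponent by as little as possible, so XDO discovers the numbers one at a time. In contrast, a player who keeps all later bits at 0 sees at once that changing the first bit is an improvement. The optimal policy needs exactly this action.

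### 3.2 One-Sided Restricted Games

The Range of Skill algorithm [12, 26] and Anytime Double Oracle [15] solve two restricted games per iteration. In each, one player is confined to a population and the other is unrestricted. This makes exploitability nonincreasing, but the iteration guarantees of both algorithms are exponential in the size of the tree. We use the same device with the action sets (2).

## 4 Greedy Extensive-Form Double Oracle (GXDO)

In the **one-sided restricted game** of player $i$, that player must use an allowed policy and the opponent may use any policy. Define
$$B_i^t(\sigma)=\max_{\pi\text{ allowed}}v_i(\pi,\sigma),\qquad L_i^t=\max_{\pi\text{ allowed}}\min_\sigma v_i(\pi,\sigma)=\min_\sigma B_i^t(\sigma).\tag{4}$$
This is an extensive-form game with perfect recall, so the last equality is the minimax theorem, and the game can be solved by linear programming [22]. We call the opponent policy that is passed to the oracle a **probe**.

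Fix a probe $\sigma$. Let $C(s,a)$ be the set of infostates of player $i$ whose most recent own move is $(s,a)$. Let $g(s,a)$ be the sum of $p(z)x^\sigma(z)u_i(z)$ over the leaves whose most recent move by $i$ is $(s,a)$. Define $C(\varnothing)$ and $g(\varnothing)$ in the same way for infostates and leaves with no earlier move by $i$. From the leaves upward, set
$$Q(s,a)=g(s,a)+\sum_{s'\in C(s,a)}V(s')\quad(a\in\mathcal A(s)),\qquad V(s)=\max_{a\in R_i^t(s)}Q(s,a).\tag{5}$$
A **greedy response** to $\sigma$ takes an action in $\arg\max_{a\in\mathcal A(s)}Q(s,a)$ at every $s\in\mathcal S_i$. Like a BR, it costs one traversal of the tree. The only difference is that the value passed upward is a maximum over the allowed actions.

> **Algorithm 1: GXDO**
>
> **Input:** nonempty initial populations, target $\epsilon\ge0$, probe tolerance $\alpha\ge0$.
>
> For $t=1,2,\dots$:
> 1. For each $i$, find an allowed policy $\pi_i^t$ that attains $L_i^t$ in (4).
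> 2. If $-L_1^t-L_2^t\le\epsilon$, return $\pi^t=(\pi_1^t,\pi_2^t)$.
> 3. For each $i$, choose a probe $\sigma_{-i}^t$ with $B_i^t(\sigma_{-i}^t)\le L_i^t+\alpha$.
> 4. For each $i$, add a greedy response to $\sigma_{-i}^t$ to the population.

Unless we say otherwise, the initial populations, the probes and all tie-breaking choices are arbitrary.

### 4.1 Theoretical Considerations

All proofs are in Appendix A. We first record that the stopping rule is correct and that the monotonicity of [15] carries over.

**Proposition 1.** *In GXDO, $e(\pi^t)=-L_1^t-L_2^t$, and this quantity is nonincreasing in $t$.*

The next proposition is our main result.

**Proposition 2.** *In every game, GXDO satisfies*

*(a) $e(\pi^t)\le2\alpha$ for all $t\ge K+1$;*

*(b) $e(\pi^t)\le2\alpha+2\Lambda/t$ for all $t\ge1$.*

*In particular, with $\alpha=\epsilon=0$ it returns an exact NE within $K+1$ iterations.*

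Since $K+1\le\max_i|\mathcal I_i|$, this is never worse than the guarantee of [16]. It needs no uniqueness or genericity assumption, and it does not depend on the bit length of the payoffs.

For example, suppose that each player has an optimal mixture of $k$ pure strategies, each with at most $M$ infostates in its support. Then $K\le kM(A-1)$, whatever the size of the rest of the game. If the players receive no observations, we can take $M=H$, while the number of infostates can exceed $A^H$. In a uniform alternating perfect-information tree with $A^{2H}$ leaves, $K<A^{H+1}$.

**Several actions per infostate.** Suppose that step 4 instead allows every action with $Q(s,a)>V(s)$. Then part (a) holds with $n(s)$ replaced, in the definition of $K_i(\pi)$, by the number of actions that $\pi$ uses at $s$. The bound then has no dependence on unused actions.

**Games without sparse equilibria.** When $K$ and $\Lambda$ are large, it helps to choose probes that change slowly. Fix $0<\epsilon\le1$ and a reference policy $\beta_i$ for each player. Put $\alpha=\epsilon/4$ and $\lambda=\ln(3+W)$, and define
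$$\Psi_i(\sigma)=\frac1H\sum_{s\in\mathcal S_i}x^{\beta_i}(s)\sum_{h\in s}p(h)\,x^\sigma(h)\ln x^\sigma(h).\tag{6}$$
This is a separable convex function of the opponent's realization plan, and its coefficients do not depend on the payoffs. **Regularized GXDO** takes a minimizer of $B_i^t+(\alpha/\lambda)\Psi_i$ as its probe.

**Proposition 3.** *These probes satisfy step 3 of Algorithm 1, so Proposition 2 applies. In addition:*

*(a) There are reference policies, independent of the payoffs, with which regularized GXDO terminates in $O((1+Z)\log(2+Z))$ iterations, where $Z=H\sqrt{AW\lambda}/\epsilon$.*

*(b) Suppose that each player has an optimal policy $\pi_i^*$ with $x^{\pi_i^*}(s)\le\gamma\,x^{\beta_i}(s)$ for all $s$, where $\gamma\ge1$. Then it terminates in $O(Y\log^3(2+Y))$ iterations, where $Y=\gamma AH\lambda/\epsilon$.*

Part (a) gives $\tilde O\big(H\sqrt{A\max_i|\mathcal I_i|}/\epsilon\big)$ iterations in every game. In part (b), the size of the game enters only through $A$, $H$, $\gamma$ and logarithms.

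**Optimality of the support bound.** An iteration count is meaningful only if we limit what an iteration reveals, since an algorithm could otherwise allow all actions at the start. We use the following model.

A **discovery algorithm** knows the tree, the infostates and the chance probabilities, but not the payoffs. It starts from given populations. In each iteration it chooses an arbitrary probe for each player. The greedy response and the backward-induction BR, with ties broken toward the smallest action, then join that player's population. At any time it may read the payoff of any leaf in either one-sided restricted game. It may use randomness and unlimited computation. GXDO and regularized GXDO, with this tie-breaking rule, can both be run in this model.

**Proposition 4.** *For every $m\ge1$, there is a family of games with a common tree, common initial populations, $A=3$ and $K=2m$, with the following property. If a discovery algorithm outputs an exact NE after at most $T$ iterations with probability at least $\frac12$ on every game in the family, then $T\ge K/16-1$.*

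Proposition 9 below shows that GXDO can take exactly $K+1$ iterations, and that the rate $\Lambda/t$ is tight up to a constant.

**XDO lower bound.** Proposition 2 depends on the change of oracle. With BRs, neither a different meta-solver nor one-sided restricted games give a support bound.

**Proposition 5.** *Start game (3) from the all-zero strategies. GXDO with $\alpha=0$ finds an exact NE within $H+1$ iterations. With backward-induction BRs, exploitability exceeds $\frac12$*

*(a) throughout the first $2^H-1$ iterations of XDO, for any meta-solver that returns policies of the restricted game;*

*(b) throughout the first $2^{H-1}$ iterations of Algorithm 1 with $\alpha=0$, if step 4 adds the BR in place of the greedy response.*

**Cost of an iteration.** Like the guarantee in [16], our bounds count iterations. They do not bound the running time or the size of the restricted game in terms of $K$, because a greedy response can add actions at many infostates outside the equilibrium support. A one-sided game is also larger than a two-sided one: it is the tree that a BR traverses against a policy mixing over all allowed actions. The next section shows what can be proved without this extra cost.

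## 5 GXDO with Two-Sided Restricted Games

**Two-sided GXDO** changes only the oracle of XDO. In iteration $t$ it computes an exact NE $\pi^t$ of the two-sided restricted game, extends it arbitrarily, and adds a greedy response to $\pi_{-i}^t$ for each $i$. Let $\bar\pi^T$ be the average of $\pi^1,\dots,\pi^T$, and put
$$\bar\Lambda_i=\max_\pi\Lambda_i(\pi)\le\min\{W_i,\;HA^{H+1}\}.$$

**Proposition 6.** *Two-sided GXDO has the following properties.*

*(a) $e(\bar\pi^T)\le(\bar\Lambda_1+\bar\Lambda_2)/T$ for all $T\ge1$.*

*(b) In all but at most $K_1+K_2$ iterations, the restricted game has exactly the value of the full game.*

*(c) If each player has a unique optimal realization plan, then $\pi^t$ is an exact NE for some $t\le K_1+K_2+1$.*

Part (c) applies to game (3), so the change of oracle alone reduces the iteration count there from at least $2^H$ to at most $2H+1$. The uniqueness assumption cannot simply be dropped, even if the algorithm is changed.

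**Proposition 7.** *For every $m\ge1$, there is a family of games with a common tree, common initial populations, $O(m)$ leaves and $K=1$, with the following property. Suppose that a discovery algorithm reads payoffs only in the two-sided restricted game. If it outputs an exact NE after at most $T$ iterations with probability at least $\frac12$ on every game in the family, then $T\ge(m-8)/6$.*

**A sharper bound for XDO itself.** Weighting infostates by their reach also improves the analysis of the original algorithm, provided that the inner tolerance is below the target.

**Proposition 8.** *If XDO solves each restricted game to an $\alpha$-NE with $\alpha<\epsilon$, then it returns an $\epsilon$-NE within $1+(W_1+W_2)/(\epsilon-\alpha)$ iterations.*

In a poker game whose legal bets do not depend on the cards, Lemma 3 bounds $W_1+W_2$ by the number of complete betting sequences, for any deck. In a Bayesian game with one move per player, $W_i\le A-1$ for any number of types. The next proposition shows that the resulting $O(A/\epsilon)$ bound is tight.

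**Proposition 9.** *For all $A\ge2$ and $m\ge1$, there are a game with $K=m(A-1)$ and $\Lambda=W=A-1$ and initial populations such that the following hold when oracle ties are broken toward the smallest action.*

*(a) GXDO with $\alpha=\epsilon=0$ takes exactly $K+1$ iterations.*

*(b) For GXDO with $\alpha=0$, two-sided GXDO and XDO, all profiles from iterations $t\le K/2$, and all their averages, have exploitability at least $1/(16m)$.*

Taking $m$ of order $1/\epsilon$ shows that the rates in Propositions 2(b), 6(a) and 8 are tight up to constants.

## 6 Conclusion

With a policy improvement oracle and one-sided restricted games, the linear bound of XDO needs to count only the infostates in the support of an equilibrium. The resulting bound holds for exact equilibria in every zero-sum game with perfect recall, and it is optimal up to a constant for discovery algorithms. We leave open when the size of the restricted game can also be bounded in terms of the support, and whether the square root in Proposition 3(a) is optimal for bounded $A$. Our results are theoretical, and we have not compared the algorithms empirically.

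## A Proofs

In the analysis of GXDO and its variants, we let the iterations continue past the stopping test.

### A.1 Three lemmas

Fix a player $i$, and let $\sigma^t$ be the probe to which $i$ responds greedily in iteration $t$. Write $w^t=w^{\sigma^t}$. With $Q$ and $V$ computed from (5) in that iteration, let
$$E_i^t=\Big\{s\in\mathcal S_i:\max_{a\in\mathcal A(s)}Q(s,a)>V(s)\Big\}.$$
Lemmas 1 and 2 hold for any sequence of probes.

**Lemma 1.** *For every policy $\pi$ of player $i$ in the full game,*
$$v_i(\pi,\sigma^t)-B_i^t(\sigma^t)=\sum_{s,a}x^\pi(s)\pi(a\mid s)\big(Q(s,a)-V(s)\big)\le\sum_{s\in E_i^t}x^\pi(s)w^t(s).$$

*Proof.* Grouping the leaves by the last move of player $i$ gives
$$v_i(\pi,\sigma^t)=g(\varnothing)+\sum_{s,a}x^\pi(s)\pi(a\mid s)g(s,a).$$
Substitute $g(s,a)=Q(s,a)-\sum_{s'\in C(s,a)}V(s')$. We have $x^\pi(s')=x^\pi(s)\pi(a\mid s)$ for $s'\in C(s,a)$, and $x^\pi(s')=1$ for $s'\in C(\varnothing)$. These sets partition $\mathcal S_i$, so
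$$v_i(\pi,\sigma^t)=g(\varnothing)+\sum_{s\in C(\varnothing)}V(s)+\sum_{s,a}x^\pi(s)\pi(a\mid s)\big(Q(s,a)-V(s)\big).$$
The last sum is nonpositive for allowed policies, and it is zero for an allowed policy that attains every maximum in (5). The first two terms therefore add up to $B_i^t(\sigma^t)$, which proves the identity.

An infostate outside $E_i^t$ contributes at most zero. For any $s$, the number $Q(s,a)$ is the sum over $h\in s$ of $p(h)x^{\sigma^t}(h)$ times the expected payoff from taking $a$ at $h$ and then following that maximizing allowed policy. Thus $|Q(s,a)|\le w^t(s)/2$, and $Q(s,a)-V(s)\le w^t(s)$. ∎

**Lemma 2.** *Each $s$ belongs to $E_i^t$ for at most $n(s)$ values of $t$. Consequently, for any fixed policy $\pi$, the numbers $\Delta^t=v_i(\pi,\sigma^t)-B_i^t(\sigma^t)$ satisfy*
$$|\{t:\Delta^t>0\}|\le K_i(\pi),\qquad\sum_t\max\{\Delta^t,0\}\le\Lambda_i(\pi).$$

*Proof.* If $s\in E_i^t$, no maximizer of $Q(s,\cdot)$ is allowed, so the greedy response adds an action at $s$. At least one action is allowed from the start, so this happens at most $n(s)$ times.

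If $\Delta^t>0$, Lemma 1 shows that $E_i^t$ meets the support of $\pi$. There are at most $K_i(\pi)$ pairs $(s,t)$ with $s$ in this support and $s\in E_i^t$, which gives the first bound. For the second, sum the nonnegative right-hand side of Lemma 1 over $t$ and use $w^t\le\bar w$. ∎

**Lemma 3.** *We have $W_1+W_2\le\sum_zp(z)-1<A^{2H}$. For every policy $\pi$ of player $i$,*
$$\Lambda_i(\pi)\le HA^{H+1},\qquad\sum_zp(z)x^\pi(z)\le1+W_{-i}.$$

*Proof.* At a chance node, the weights $p$ of the children sum to the weight of the node. At a decision node $h\in s$, they sum to $(1+n(s))p(h)$. Hence
$$\sum_zp(z)=1+\sum_{s\in\mathcal S_1\cup\mathcal S_2}n(s)\sum_{h\in s}p(h)\ge1+W_1+W_2.$$
Uniform play reaches $z$ with probability at least $p(z)A^{-2H}$, so $\sum_zp(z)\le A^{2H}$.

The total of the weights $p(h)x^\pi(h)$ grows only at the opponent's nodes. The same count therefore gives $\sum_zp(z)x^\pi(z)=1+\sum_{s\in\mathcal S_{-i}}n(s)w^\pi(s)\le1+W_{-i}$.

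Finally, if $\sigma$ is uniform then $\bar w(s)\le A^Hw^\sigma(s)$. The bound on $\Lambda_i(\pi)$ follows from (1). ∎

### A.2 Upper bounds for GXDO

Write $d_i^t=v_i^*-L_i^t\in[0,1]$.

**Proof of Proposition 1.** The opponent's best payoff against $\pi_i^t$ is $-L_i^t$. Since $v_1^*+v_2^*=0$, we get $e(\pi^t)=-L_1^t-L_2^t=d_1^t+d_2^t$. The allowed sets only grow, so each $d_i^t$ is nonincreasing. ∎

**Proof of Proposition 2.** Every optimal policy $\pi^*$ of player $i$ earns at least $v_i^*$ against $\sigma^t$. By step 3,
$$d_i^t-\alpha\le v_i(\pi^*,\sigma^t)-B_i^t(\sigma^t).\tag{7}$$
Choose $\pi^*$ attaining $K_i$. By Lemma 2, $d_i^t>\alpha$ in at most $K_i$ iterations. Since $d_i^t$ is nonincreasing, $d_i^t\le\alpha$ for all $t\ge K_i+1$.

Next choose $\pi^*$ attaining $\Lambda_i$. Monotonicity and Lemma 2 give
$$t(d_i^t-\alpha)\le\sum_{t'\le t}(d_i^{t'}-\alpha)\le\Lambda_i.$$
Adding over the two players proves (a) and (b).

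For the variant that allows all improving actions, use the identity in Lemma 1. If $d_i^t>\alpha$, then some pair with $x^{\pi^*}(s)\pi^*(a\mid s)>0$ has $Q(s,a)>V(s)$. That pair becomes allowed, which can happen only once. ∎

**Proof of Proposition 3.** Fix a player and drop the index $i$. It suffices to bound the time until $d^t\le2\alpha=\epsilon/2$. For $h\in s\in\mathcal S_i$, put $\mu(h)=x^\beta(s)p(h)/H$. For a vector $\xi$ indexed by these histories, put $\|\xi\|^2=\sum_h\mu(h)\xi(h)^2$. Let $\xi_t(h)=\sqrt{x^{\sigma^t}(h)}$. By (1), $\|\xi_t\|\le1$.

*Step 1: the probes are admissible.* Clearly $\Psi\le0$. Let $\sigma$ be fully mixed, and let $z$ be the leaf reached under $(\beta,\sigma)$. Then $-H\Psi(\sigma)$ is the expected sum of $\ln(1/x^\sigma(h))$ over the player's decision histories on the way to $z$. There are at most $H$ of these, and each has $x^\sigma(h)\ge x^\sigma(z)$. By Jensen's inequality and Lemma 3,
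$$-\Psi(\sigma)\le\mathbb E\ln\frac1{x^\sigma(z)}\le\ln\sum_zp(z)x^\beta(z)\le\lambda.$$
By continuity this holds for all $\sigma$. Put $\tau=\alpha/\lambda$, $F_t=B^t+\tau\Psi$ and $f_t=\min F_t$. Then
$$L^t-\alpha\le f_t\le L^t,\qquad B^t(\sigma^t)\le f_t+\alpha\le L^t+\alpha.\tag{8}$$

*Step 2: movement is bounded by the increase of $f_t$.* We have $x^{\sigma^t}(h)>0$ whenever $\mu(h)>0$. Otherwise, mixing in the uniform policy with a small weight $\theta$ would decrease $\Psi$ by order $\theta\ln(1/\theta)$ and change $B^t$ by $O(\theta)$, contradicting minimality.

Thus $\Psi$ is differentiable at the minimizer. Since $B^t$ is convex, first-order optimality shows that $F_t(\sigma)-f_t$ is at least $\tau$ times the Bregman divergence of $\Psi$. That is,
$$F_t(\sigma)-f_t\ge\tau\sum_h\mu(h)\Big(x^\sigma(h)\ln\frac{x^\sigma(h)}{x^{\sigma^t}(h)}-x^\sigma(h)+x^{\sigma^t}(h)\Big).$$
The inequality $\ln r\ge1-1/r$, applied to $r=\sqrt{y'/y}$, gives $y'\ln(y'/y)-y'+y\ge(\sqrt{y'}-\sqrt y)^2$. For $t'\ge t$ we have $F_{t'}\ge F_t$. Taking $\sigma=\sigma^{t'}$ therefore yields
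$$\tau\|\xi_{t'}-\xi_t\|^2\le f_{t'}-f_t.\tag{9}$$

*Step 3: a maximal inequality.* Suppose that $d^{t_0}-\alpha\le2^r\alpha$ for an integer $r\ge1$. Consider the block of iterations $t_0,\dots,t_0+2^J-1$. By (8), the total increase of $f_t$ after $t_0$ is at most $d^{t_0}+\alpha\le\tau D$, where $D=2^{r+1}\lambda\ge1$.

For $0\le j<J$, let
$$G_j(h)^2=\sum_l\big(\xi_{t_0+(l+1)2^j}(h)-\xi_{t_0+l2^j}(h)\big)^2,\qquad G_j(h)\ge0,$$
where $l\ge0$ ranges over the intervals with both endpoints in the block. Telescoping (9) gives $\|G_j\|^2\le D$.

By the binary expansion of $t-t_0$, each $\xi_t-\xi_{t_0}$ in the block is a sum of at most one such increment for each $j$. Hence $\max_t\xi_t\le\xi_{t_0}+\sum_jG_j$ coordinatewise, and $\|\max_t\xi_t\|\le(J+1)\sqrt D$.

Let $\hat w(s)$ be the maximum of $w^t(s)$ over the block. Since $\hat w(s)\le\sum_{h\in s}p(h)\max_t\xi_t(h)^2$,
$$\sum_sx^\beta(s)\hat w(s)\le H(J+1)^2\,2^{r+1}\lambda.\tag{10}$$
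Also, (7), Lemmas 1 and 2 and monotonicity give, for any optimal $\pi^*$,
$$2^J\big(d^{t_0+2^J}-\alpha\big)\le\sum_sx^{\pi^*}(s)n(s)\hat w(s).\tag{11}$$
Call the block *successful* if $d^{t_0+2^J}-\alpha\le2^{r-1}\alpha$. We chain successful blocks with decreasing $r$. After the block with $r=1$, we have $d^t\le2\alpha$.

*Step 4: part (b).* By (10), the right-hand side of (11) is at most $\gamma AH\lambda(J+1)^22^{r+1}$. The block is therefore successful once $2^J/(J+1)^2\ge16Y$. A length $2^J=O(Y\log^2(2+Y))$ suffices. We can start from $r=\lceil\log_2(1/\alpha)\rceil=O(\log(2+Y))$, which proves (b).

*Step 5: a balanced reference policy.* Put $c(s)=n(s)^2\bar w(s)>0$, so that $\sum_sc(s)\le AW$. Define recursively
$$\ell(s,a)=\sum_{s'\in C(s,a)}\ell(s'),\qquad\ell(s)=c(s)+\sum_a\ell(s,a).$$
Let $\beta(a\mid s)$ be proportional to $\ell(s,a)$, and uniform if all these numbers vanish. Then $x^\beta(s)>0$ for every $s$.

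For any policy $\pi$, put $\phi(s)=x^\pi(s)\ell(s)/x^\beta(s)$. If $C(s,a)$ is nonempty, then
$$\sum_{s'\in C(s,a)}\phi(s')=\frac{x^\pi(s)\pi(a\mid s)}{x^\beta(s)}\sum_{a'}\ell(s,a')\le\pi(a\mid s)\phi(s).$$
So the sum of $\phi$ over the infostates with exactly $k$ earlier own moves is nonincreasing in $k$. For $k=0$ it equals $\sum_sc(s)$. There are at most $H$ such levels, and $c\le\ell$, so
$$\sum_s\frac{x^\pi(s)c(s)}{x^\beta(s)}\le HAW.$$
Using $\hat w\le\sqrt{\bar w\hat w}$, the Cauchy–Schwarz inequality and $(x^{\pi^*})^2\le x^{\pi^*}$, we obtain
$$\sum_sx^{\pi^*}(s)n(s)\hat w(s)\le\sqrt{HAW}\,\Big(\sum_sx^\beta(s)\hat w(s)\Big)^{1/2}.\tag{12}$$

*Step 6: part (a).* By (10) and (12), the right-hand side of (11) is at most $4\alpha Z(J+1)2^{(r+1)/2}$. The block is successful once $2^J/(J+1)\ge12Z\,2^{-r/2}$. A length $O(1+2^{-r/2}Z\log(2+Z))$ suffices.

For the first iteration, (7), Lemma 1, (12) with $\hat w=w^1$, and (1) give $d^1-\alpha\le H\sqrt{AW}\le4Z\alpha$. We can therefore start from $r=\lceil\log_2(2+4Z)\rceil$. Summing the block lengths proves (a). ∎

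### A.3 Lower bounds for one-sided restricted games

**Proof of Proposition 4.** *The games.* Fix a secret $\kappa\in\{1,2\}^m$. The players receive independent uniform private types in $\{1,\dots,m\}$ and simultaneously choose actions in $\{0,1,2\}$. At type $j$, give action 0 rank 0, action $\kappa_j$ rank 2, and the remaining action rank 1. Payoffs are as follows.

- If both types equal $j$, the player whose action has higher rank wins $6^{-j}$. Equal ranks give payoff 0.
- If the types are $j<k$, the player of type $j$ wins $5\cdot6^{-k}$ when that player's action differs from $\kappa_j$ and the other player's action is nonzero. Otherwise the payoff is 0.

The game is symmetric, so its value is 0. Every policy has all $m$ infostates in its support, so $K=2m$. Each initial population consists of the all-zero strategy.

Regard $\kappa$ as a pure strategy. Against it, action $\kappa_j$ earns 0 at type $j$, and any other action earns
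$$\frac1m\Big(-6^{-j}+\sum_{k=j+1}^m5\cdot6^{-k}\Big)<0.$$
Hence $\kappa$ is the only optimal policy. We need two further properties.

(i) The payoff at types $(j,k)$ depends on the secret only through $\kappa_{\min(j,k)}$. If either action is 0, it does not depend on the secret at all. Both facts are immediate from the definition.

(ii) If a probe has $\sigma(\kappa_l\mid l)\le\frac12$, then 0 is the unique best action at every type $j>l$. To see this, switch from 0 to a nonzero action at type $j$, and add up the payoff changes over the opponent's types. Type $l$ contributes at most $-\frac52 6^{-j}$, and type $j$ at most $2\cdot6^{-j}$. The other types below $j$ contribute at most 0. So do the types above $j$, because $0\ne\kappa_j$. The total is negative.

Each player moves once, so greedy responses and BRs coincide.

*The information revealed.* Draw $\kappa$ uniformly and fix the algorithm's random choices. We construct stopping times $0=q_0\le q_1\le\dots\le m$ for the sequence $\kappa_1,\kappa_2,\dots$ with two properties. After $t$ iterations, everything the algorithm has seen is determined by $\kappa_1,\dots,\kappa_{q_t}$, and only action 0 is allowed at types above $q_t$.

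Condition on the prefix up to $q_{t-1}$. This fixes the next two probes, and the remaining coordinates are independent and uniform. For each probe, take the first $l>q_{t-1}$ with $\sigma(\kappa_l\mid l)\le\frac12$, or $m$ if there is none. Let $q_t$ be the larger of the two indices. Each coordinate ends a search with probability at least $\frac12$, so $\mathbb E[q_t-q_{t-1}]\le4$.

By (ii), the responses take action 0 at types above $q_t$. By (i), their other actions are determined by the prefix up to $q_t$. At a readable leaf, some player takes an allowed action, so that player either takes 0 or has type at most $q_t$. By (i), the payoff at this leaf is determined by the same prefix. This completes the construction.

Treat the output as the probes of iteration $T+1$. If the output is an NE, both policies equal $\kappa$, and so $q_{T+1}=m$. Averaging over the algorithm's randomness gives $m/2\le\mathbb Eq_{T+1}\le4(T+1)$. Thus $T\ge K/16-1$. ∎

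**Proof of Proposition 5.** The claim about GXDO follows from Proposition 2 and $K=H$.

Label the action "write 1" at a given prefix by the smallest number that begins with that prefix followed by 1. Every positive number is the label of its last 1-action. So if all allowed 1-actions have labels at most $k$, allowed policies write only numbers at most $k$. Initially $k=0$.

Suppose that a probe writes only numbers at most $k'$. By (3), the payoff against it is strictly decreasing over the numbers $a\ge k'+1$. Consider a 1-action with label $l\ge k'+2$. Every number available after it is worse than $l-1$, which is available after writing 0 at the same infostate. The backward-induction BR therefore takes only 1-actions with labels at most $k'+1$.

In (a) we can take $k'=k$, so the labels in iteration $t$ are at most $t-1$. In (b), moving probability from a number above $k+1$ to $k+1$ strictly lowers the payoff of every allowed policy. An exact probe therefore has $k'\le k+1$, and the labels in iteration $t$ are at most $2(t-1)$.

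In the stated ranges of $t$, neither player can write $2^H-1$. Writing that number earns more than $\frac14$ against either player's policy, so exploitability exceeds $\frac12$. ∎

### A.4 Two-sided restricted games

**Proof of Proposition 6.** When an allowed policy plays against $\pi_{-i}^t$, play stays in the restricted game. Hence $B_i^t(\pi_{-i}^t)=v_i(\pi^t)$, where $v_i(\pi^t)$ denotes the payoff of player $i$ under $\pi^t$.

(a) For any fixed policies $\pi_1',\pi_2'$, Lemma 2 gives
$$\sum_{t\le T}\big(v_i(\pi_i',\pi_{-i}^t)-v_i(\pi^t)\big)\le\bar\Lambda_i.$$
Add the two inequalities, so that the terms $v_i(\pi^t)$ cancel. Then divide by $T$ and maximize over $\pi_1',\pi_2'$.

(b) Let $\pi_i^*$ be an optimal policy attaining $K_i$, and let $U_i$ be its support. By Lemma 2, in all but at most $K_1+K_2$ iterations we have $E_i^t\cap U_i=\varnothing$ for both players. In such an iteration, Lemma 1 gives
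$$v_i(\pi',\pi_{-i}^t)\le v_i(\pi^t)\quad\text{for every }\pi'\text{ with support contained in }U_i.\tag{13}$$
Taking $\pi'=\pi_i^*$ gives $v_i^*\le v_i(\pi^t)$ for both players. Both sides sum to zero over the players, so both inequalities are equalities.

(c) One of the first $K_1+K_2+1$ iterations is as in (b). Fix this iteration $t$ and a player $i$.

Let $b$ be a pure BR of the opponent to $\pi_i^*$. By uniqueness, $b$ is a BR to every optimal strategy of player $i$. By Theorem 1, it has positive probability in an optimal mixed strategy. That mixed strategy has the realization plan of $\pi_{-i}^*$, so the support of $b$ is contained in $U_{-i}$. Applying (13) to the opponent gives $v_i(\pi_i^t,b)\ge v_i^*$.

Every other pure strategy $b$ satisfies $v_i(\pi_i^*,b)>v_i^*$, and there are finitely many. Hence $(1-\theta)\pi_i^*+\theta\pi_i^t$ is optimal for small $\theta>0$. By uniqueness, $\pi_i^t$ and $\pi_i^*$ have the same realization plan. ∎

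**Proof of Proposition 7.** Fix $\kappa\in\{1,2\}^m$ and let $I_0=[0,1]$. For $1\le k\le m$, let $I_k=[l_k,r_k]$ be the second fifth of $I_{k-1}$ if $\kappa_k=1$, and the fourth fifth otherwise.

Player 1 chooses $a\in\{0,1\}$. Without seeing it, player 2 chooses Out, with payoff 0, or In. After In, player 2 chooses one of $2m$ actions. The two actions of *level* $k$ pay player 1 the amounts $3^{-k}(a-l_k)$ and $3^{-k}(r_k-a)$. Player 1 starts with action 0. Player 2 starts with the strategy that takes Out and the first action of level 1.

Let $\theta$ be the probability that $a=1$. The value is 0 and Out is optimal, so $K=1$. A policy of player 1 is optimal exactly when $\theta\in I_m$.

We argue as in the proof of Proposition 4, with $q_0=1$ and with all allowed levels at most $q_t$. The responses of player 1 depend only on the slopes $\pm3^{-k}$, so they reveal nothing about $\kappa$.

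Given the probe $\theta$ to which player 2 responds, let $k>q_{t-1}$ be the first index with $\theta\notin I_k$. Put $q_t=\min\{k+1,m\}$, or $q_t=m$ if there is no such index. The two candidates for each interval are disjoint, so each index ends the search with conditional probability at least $\frac12$. Thus $\mathbb E[q_t-q_{t-1}]\le3$.

Suppose that $q_t<m$, and let $\delta$ be the distance from $\theta$ to $I_{k+1}$. Since $\theta\notin I_k$, the distance $\delta$ is at least the length of $I_{k+1}$. One action of level $k+1$ gives player 1 the payoff $-3^{-(k+1)}\delta$. All deeper endpoints lie in $I_{k+1}$, so each deeper action gives at least $-2\cdot3^{-(k+2)}\delta$, which is strictly larger.

Both responses of player 2 therefore use levels at most $q_t$ and are determined by $\kappa_1,\dots,\kappa_{q_t}$. The payoffs in the two-sided restricted game are determined by the same prefix.

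A correct output, treated as one more probe, has $q_{T+1}=m$. Hence $m/2\le1+3(T+1)$. ∎

**Proof of Proposition 8.** Let $b_i^t$ be the BR of player $i$ in iteration $t$, and let $D_i^t$ be the set of infostates at which its action is not yet allowed. Replace these actions by allowed ones to obtain a policy $b'$. Since $\pi^t$ is an $\alpha$-NE of the restricted game, $v_i(b',\pi_{-i}^t)\le v_i(\pi^t)+\alpha$.

Couple the plays of $b_i^t$ and $b'$ against $\pi_{-i}^t$. They coincide unless the play of $b_i^t$ visits $D_i^t$, which has probability at most $\sum_{s\in D_i^t}\bar w(s)$. Payoffs differ by at most 1, so
$$v_i(b_i^t,\pi_{-i}^t)-v_i(\pi^t)\le\alpha+\sum_{s\in D_i^t}\bar w(s).$$
In every iteration but the last, the sum on the right exceeds $\epsilon-\alpha$ for some player. Each $s$ lies in at most $n(s)$ of the sets $D_i^t$. These sums therefore total at most $W_1+W_2$ over all iterations and both players, which gives the bound. ∎

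**Proof of Proposition 9.** *The game.* Put $K=m(A-1)$ and $\eta=1/(2K)$. Each player has types $1,\dots,m$ and actions $0,\dots,A-1$, and observes only their own type. Chance draws the type $j$ of player 1 uniformly and tosses a fair coin. Let $a$ and $b$ be the actions of players 1 and 2.

- On heads, player 2 has type $j$, and player 1 receives $\frac12\big(\eta b-\mathbf 1[1\le a\le b]\big)$.
- On tails, player 2 has type $j-1$, and player 1 receives $\frac12\mathbf 1[a\ge1,\ b=A-1]$. If $j=1$, player 2 does not move and we set $b=A-1$.

The stated values of $K$, $\Lambda$ and $W$ follow from the definitions. Both populations start with the all-zero strategy. Write $b_j$ for the random action of player 2 at type $j$, with $b_0=A-1$. Then
$$4m\,v_1(\pi,\sigma)=\eta\sum_{j=1}^m\mathbb Eb_j+\sum_{j=1}^m\sum_{a\ge1}\pi(a\mid j)\big(\Pr[b_{j-1}=A-1]-\Pr[b_j\ge a]\big).\tag{14}$$

Give action $a\ge1$ at type $j$ the index $(j-1)(A-1)+a$. Let $R^{(k)}$ consist of the zero actions and all actions with index at most $k$. Let $a_j$ be the largest action of $R^{(k)}$ at type $j$, so that $\sum_ja_j=k$.

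*The one-sided games.* We claim that, when player 1 is restricted to $R^{(k)}$, the one-sided value is $\eta k/(4m)$ and the only exact probe is $b_j=a_j$ for all $j$. For $k=0$ this is clear from (14).

For $k\ge1$, let $J$ be the last type with $a_J\ge1$. Put $r_0=1$ and $r_j=\Pr[b_j\ge a_j]$ for $1\le j\le J$, and let $\delta=1-\min_{j\le J}r_j$. Since $a_j=A-1$ for $j<J$, (14) gives
$$4m\,B_1(\sigma)=\sum_{j=1}^J\max\{r_{j-1}-r_j,0\}+\eta\sum_{j=1}^m\mathbb Eb_j\ge\delta+(1-\delta)\eta k\ge\eta k.$$
As $\eta k\le\frac12$, equality holds exactly when $\delta=0$ and $\sum_j\mathbb Eb_j=k$, that is, when $b_j=a_j$ for all $j$. This proves the claim. The case $k=K$ gives $v_1^*=\eta K/(4m)$.

*Part (a).* Suppose that $k<K$, and let index $k+1$ be action $a'$ at type $j'$. Against the probe $b_j=a_j$, the smallest best action at $j'$ is $a'$. At later types it is 0, because $b_{j-1}<A-1$. At earlier types all actions are already allowed. GXDO therefore moves player 1 from $R^{(k)}$ to $R^{(k+1)}$. So $d_1^t>0$ for all $t\le K$, and Proposition 2 gives termination at $t=K+1$.

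*Part (b).* Each player moves at most once, so greedy responses are BRs. Suppose that both players' policies use only $R^{(k)}$, and let $j'$ and $a'$ be as above.

For player 2, any action above $a_j$ is strictly worse than $a_j$. It leaves the heads indicator unchanged, raises $\eta b$, and cannot lower the tails payoff. For player 1, all actions $a\ge a'$ tie at type $j'$, and 0 is a best action at every later type. Both responses therefore lie in $R^{(k+1)}$.

By induction, and by part (a), in all three algorithms the policy of player 1 in iteration $t$ uses only $R^{(t-1)}$. If a policy of player 1 uses only $R^{(k)}$ with $k\le K/2$, then any profile containing it has exploitability at least
$$v_1^*-\frac{\eta k}{4m}=\frac{\eta(K-k)}{4m}\ge\frac1{16m}.$$
This covers the iterates and their averages. ∎
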